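# Horn's Inequalities for Steepest Descent on Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steepest descent algorithm for an M-convex function on a finite constant-parity jump system lowers the objective by a sequence of gains that does not depend on tie-breaking. We ask how this sequence can change when a separable convex function is added. If the domain lies in a box whose side lengths have an even sum, the two gain sequences are the positive parts of the spectra of Hermitian matrices $A$ and $A+B+C$. The eigenvalues of $B$ and $C$ are the sorted marginal values of the perturbation, taken alternately. For a linear perturbation and a start at a corner of the box, this condition is also sufficient, and weighted $b$-matchings realize every admissible pair. An odd sum requires an additional interlacing step.

## 1 Introduction

M-convex functions on constant-parity jump systems were introduced by Murota [14]. They include M-convex functions on base polyhedra, the negatives of valuated delta-matroids [5], and the minimum weight of a $b$-matching as a function of $b$. Murota and Tanaka [15] minimized them by steepest descent, and bounded the number of iterations by adding a very small linear function to the objective. Minamikawa and Shioura [13] later sharpened the analysis of this algorithm; see also [17].

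A run of the algorithm has a numerical record, the sequence of decreases of the objective, which we call its *gains*. For matchings, the gains are the successive improvements of the optimal matching with at most $k$ edges. The perturbation used in [15] leaves them essentially unchanged. What can a perturbation of arbitrary size do to them? We have not found this question in the literature.

In this paper we show that the answer is governed by the eigenvalue problem for sums of Hermitian matrices. Suppose that the side lengths of a box containing the domain add up to $2n$. A separable convex perturbation assigns rewards $\nu_1\ge\dots\ge\nu_{2n}$ to the unit moves leading away from the starting point. We prove that the gains before and after the perturbation are the positive eigenvalues of $n\times n$ Hermitian matrices $A$ and $A+B+C$, where
$$\operatorname{spec}B=(\nu_1,\nu_3,\dots,\nu_{2n-1}),\qquad \operatorname{spec}C=(\nu_2,\nu_4,\dots,\nu_{2n}).$$
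For every linear perturbation and a start at a corner, the converse holds as well (Theorem 4.4). The key step is to determine the boundary values of M-concave functions on the even points of a triangle (Theorem 4.3).

The closest earlier results concern the constant-sum case. M-concave functions on a triangle of constant sum are the hives of Knutson and Tao [11], whose boundary values solve Horn's problem; see [3, 4]. Alekseev, Podkopaeva, and Szenes [1] proved that optimal systems of disjoint paths in concatenated planar networks satisfy exactly Horn's inequalities. Our theorem assumes no planarity, bipartiteness, or representation by a graph or a matrix. The two-variable functions that arise here need not have a concave extension, so the hive theorem does not apply to them directly.

We use three existing ideas. The octahedron recurrence propagates rhombus inequalities [8, 12]. Arrays whose boundary interleaves two spectra occur in the *skeps* of Speyer [18]. Our extremal examples are assembled from the triangular networks of [1]. The alternating division of a sorted list also appears in the matrix theorems of Fomin, Fulton, Li, and Poon [6].

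Section 2 collects the definitions and the known results that we need. Section 3 presents the matching functions that attain our bounds. Section 4 proves the main theorems, and Appendix A constructs the extremal graphs.

## 2 Definitions and Fundamental Properties

Let $V$ be a finite set and let $\chi_v$ be the unit vector of $v\in V$. For $x,y\in\mathbf Z^V$, put $x(V)=\sum_v x(v)$ and let $[x,y]$ be the smallest integer box containing both points. An *$(x,y)$-increment* is a vector $s=\pm\chi_v$ with $x+s\in[x,y]$. Subsets are identified with their characteristic vectors.

**Definition 2.1.** Let $J\subseteq\mathbf Z^V$ be nonempty, with $x(V)$ of the same parity for all $x\in J$. A function $f:J\to\mathbf R$, extended by $+\infty$, is *M-convex* if for all $x,y\in J$ and every $(x,y)$-increment $s$ there is an $(x+s,y)$-increment $t$ with
$$f(x+s+t)+f(y-s-t)\le f(x)+f(y). \tag{2.1}$$
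In that case $J$ is a constant-parity jump system, and $-f$ is called *M-concave*.

**Theorem 2.2** (Murota [14]; Kobayashi, Murota, and Tanaka [10]). *The following operations preserve M-convexity, provided that the result has a nonempty domain and does not take the value $-\infty$:*

1. *translation, and sign change of a variable;*
2. *addition of a separable convex function, including restriction to a box;*
3. *splitting, in which a variable is replaced by a sum of new variables;*
4. *aggregation, in which one minimizes subject to prescribed sums over the blocks of a partition of $V$;*
5. *infimal convolution of two M-convex functions.*

The steepest descent algorithm starts at $x_0=x^\circ\in J$. It moves from $x_k$ to a point $x_{k+1}$ minimizing $f$ within $l_1$-distance two of $x_k$, and stops when no strict improvement is possible. After termination we put $x_{k+1}=x_k$. The *gain sequence* of $f$ from $x^\circ$ is
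$$\gamma_k=f(x_{k-1})-f(x_k)\qquad(k\ge1).$$

The next lemma shows that this sequence is independent of tie-breaking. Results of this type are in [13, 16]; we include a proof for completeness.

**Lemma 2.3.** *The point $x_k$ minimizes $f$ on $B_k=\{x\in J\mid \|x-x^\circ\|_1\le 2k\}$.*

*Proof.* Write $d(z)=\|z-x^\circ\|_1$, which is even on $J$. Assume the claim for $x=x_k$, and let $y$ be a minimizer on $B_{k+1}$ nearest to $x$. It suffices to show that $\|y-x\|_1\le2$.

Suppose not. Then $y\notin B_k$, and hence $d(y)=2k+2>d(x)$. Choose $v$ with $|y(v)-x^\circ(v)|>|x(v)-x^\circ(v)|$, and let $s$ be the $(x,y)$-increment at $v$. Then $d(y-s)=d(y)-1$. Take $t$ as in (2.1) and put $x'=x+s+t$ and $y'=y-s-t$. Both points lie in $B_{k+1}$ and are nearer to $x$ than $y$ is.

Separable convexity of $d$ gives $d(x')+d(y')\le d(x)+d(y)\le4k+2$. Thus one of $x',y'$ lies in $B_k$ and has value at least $f(x)$. By (2.1), the other has value at most $f(y)$, contrary to the choice of $y$. ■

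If $J$ lies in a box $[l,u]$ with $\|u-l\|_1\le 2n+1$, then $B_n=J$. We then regard $\gamma$ as a vector in $\mathbf R^n$.

Let $\mathbf R^n_\downarrow$ be the set of nonincreasing vectors. For $\lambda\in\mathbf R^n_\downarrow$ put
$$\lambda[k]=\lambda_1+\dots+\lambda_k,\qquad \lambda^+=(\max\{\lambda_i,0\})_i,\qquad \lambda^*=(-\lambda_n,\dots,-\lambda_1).$$
For $\nu\in\mathbf R^{2n}$ put $\nu^{\rm odd}=(\nu_1,\nu_3,\dots)$ and $\nu^{\rm even}=(\nu_2,\nu_4,\dots)$.

Let $\mathcal H(\lambda,\alpha)\subseteq\mathbf R^n_\downarrow$ be the set of spectra of $A+B$, where $A$ and $B$ are Hermitian with spectra $\lambda$ and $\alpha$. Define $\mathcal H(\lambda,\alpha,\beta)$ in the same way for three summands. Then
$$\mathcal H(\lambda,\alpha,\beta)=\bigcup_{\kappa\in\mathcal H(\lambda,\alpha)}\mathcal H(\kappa,\beta),\qquad \kappa\in\mathcal H(\lambda,\alpha)\iff\lambda\in\mathcal H(\kappa,\alpha^*). \tag{2.2}$$
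These sets are the polytopes described by Horn's inequalities [7].

**Definition 2.4.** A *hive* is a real function $h$ on $\{(r,j)\in\mathbf Z^2\mid0\le j\le r\le n\}$ such that, whenever the arguments are in this set,
$$h(r,j)+h(r+2,j+1)\le h(r+1,j)+h(r+1,j+1),\tag{H1}$$
$$h(r,j)+h(r+1,j+2)\le h(r,j+1)+h(r+1,j+1),\tag{H2}$$
$$h(r+1,j)+h(r,j+1)\le h(r,j)+h(r+1,j+1).\tag{H3}$$
Its *boundary* $(\lambda,\alpha;\kappa)$ is given by
$$\lambda_i=h(i,0)-h(i-1,0),\quad \alpha_i=h(n,i)-h(n,i-1),\quad \kappa_i=h(i,i)-h(i-1,i-1).$$

**Theorem 2.5** (Klyachko [9]; Knutson and Tao [11]; see [7]).

(1) *A hive with boundary $(\lambda,\alpha;\kappa)$ exists if and only if $\lambda,\alpha\in\mathbf R^n_\downarrow$ and $\kappa\in\mathcal H(\lambda,\alpha)$. If the boundary is integral, the hive can be chosen integral.*

(2) *For integral $\lambda,\alpha,\beta,\mu\in\mathbf R^n_\downarrow$, we have $\mu\in\mathcal H(\lambda,\alpha,\beta)$ if and only if there is an integral $\kappa\in\mathcal H(\lambda,\alpha)$ with $\mu\in\mathcal H(\kappa,\beta)$.*

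## 3 Examples

Let $G$ be a simple graph on $V\cup W$ with edge weights $w$. The vertices of $W$ are called *auxiliary*. For $x\in\mathbf Z^V$ define
$$f_G(x)=\min\{w(M)\mid M\subseteq E(G),\ \deg_M(v)=x(v)\ (v\in V),\ \deg_M(z)=1\ (z\in W)\}. \tag{3.1}$$
If its domain is nonempty, $f_G$ is M-convex by [15, Theorem 3.1].

**Example 3.1.** Let $W=\emptyset$ and $|V|=2n$, and restrict $f_G$ to $\{0,1\}^V$. Call $-w(e)$ the profit of an edge. By Lemma 2.3, the sum $\gamma[k]$ of the first $k$ gains from $0$ is the largest profit of a matching with at most $k$ edges.

Now pay a reward for each covered vertex. Let $\nu_1\ge\dots\ge\nu_{2n}$ be the rewards and let $\delta$ be the new gain sequence. For $n=2$ and $\gamma_2,\delta_2>0$, Theorem 4.4 below gives $\delta_1+\delta_2=\gamma_1+\gamma_2+\sum_i\nu_i$ and
$$\max\{\gamma_1+\nu_3+\nu_4,\ \gamma_2+\nu_1+\nu_4,\ \gamma_2+\nu_2+\nu_3\}\le\delta_1\le\gamma_1+\nu_1+\nu_2 .$$

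With auxiliary vertices, matching functions realize all spectra of sums of three Hermitian matrices.

**Theorem 3.2.** *Let $\lambda,\alpha,\beta\in\mathbf R^n_\downarrow$ and $\mu\in\mathcal H(\lambda,\alpha,\beta)$. Let $V=\{v_1,\dots,v_{2n}\}$, and put $\nu(v_{2i-1})=\alpha_i$ and $\nu(v_{2i})=\beta_i$. There is a weighted bipartite graph $G$ with $2n(n+1)$ auxiliary vertices such that, for $0\le k\le n$,*
$$\min_{x(V)=2k}f_G(x)=-\lambda[k],\qquad \min_{x(V)=2k}\{f_G(x)-\langle\nu,x\rangle\}=-\mu[k].\tag{3.2}$$
*Each vertex of $V$ has exactly one neighbor, and these neighbors are distinct auxiliary vertices. If $\lambda,\alpha,\beta,\mu$ are integral, the weights can be chosen integral.*

*Proof.* See Appendix A. ■

## 4 Gains under Perturbation

We first study functions of two variables. Let
$$T_n=\{(a,b)\in\mathbf Z^2\mid a,b\ge0,\ a+b\le2n,\ a+b\text{ even}\}.$$
A function $g:T_n\to\mathbf R$ is extended by $-\infty$ outside $T_n$. Its *boundary* $(\lambda,\mu,\nu)\in\mathbf R^n\times\mathbf R^n\times\mathbf R^{2n}$ is defined by
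$$\lambda_k=g(2k,0)-g(2k-2,0),\qquad \mu_k=g(0,2k)-g(0,2k-2),$$
$$\nu_i=g(2n-i,i)-g(2n-i+1,i-1).$$

Write $e_1=(1,0)$ and $e_2=(0,1)$. For perpendicular $s,t\in\{\pm e_1,\pm e_2\}$, consider the inequality
$$g(z)+g(z+3s+t)\le g(z+2s)+g(z+s+t).\tag{4.1}$$
If the two points on the left belong to $T_n$, so do the two on the right. Every M-concave function satisfies (4.1): apply the exchange axiom to $z$ and $z+3s+t$ with first increment $t$, which forces the second increment to be $s$.

After a rotation by $45^\circ$, these are inequalities of the kind that define skeps [18]. The next lemma adapts the octahedron argument of [8, 12, 18] to $T_n$.

**Lemma 4.1.** *Suppose that $g:T_n\to\mathbf R$ satisfies (4.1) for all $z,s,t$, and let $(\lambda,\mu,\nu)$ be its boundary. Then $\lambda,\nu^{\rm odd},\nu^{\rm even}$ are nonincreasing and $\mu\in\mathcal H(\lambda,\nu^{\rm odd},\nu^{\rm even})$.*

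*Proof.* For $z\in T_n$ with both coordinates positive, define
$$\hat g(z)=\max_{\varepsilon=\pm1}\{g(z+e_1+\varepsilon e_2)+g(z-e_1-\varepsilon e_2)\}-g(z).\tag{4.2}$$
The term with $\varepsilon=-1$ is finite. The maximum is unchanged if $(e_1,e_2)$ is replaced by any perpendicular pair $(s,t)$.

We claim that, if $z+2s\in T_n$,
$$\hat g(z)+g(z+2s)\le g(z+s+t)+g(z+s-t).\tag{4.3}$$
Choose $\varepsilon$ with $\hat g(z)=g(z+s+\varepsilon t)+g(z-s-\varepsilon t)-g(z)$. Inequality (4.1), applied at $z+2s$ with directions $-s$ and $-\varepsilon t$, gives
$$g(z+2s)+g(z-s-\varepsilon t)\le g(z)+g(z+s-\varepsilon t).$$
This proves (4.3).

Define $g':T_{n-1}\to\mathbf R$ by
$$g'(z-(1,1))=\begin{cases}g(z)&(\text{both coordinates of }z\text{ odd}),\\ \hat g(z)&(\text{both coordinates of }z\text{ even}).\end{cases}$$
We show that $g'$ again satisfies (4.1). Let $z$ and $z+3s+t$ belong to $T_{n-1}+(1,1)$. Exactly one of them has even coordinates. Since (4.1) is unchanged under $(z,s,t)\mapsto(z+3s+t,-s,-t)$, we may assume that this point is $z$. By (4.2),
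$$\hat g(z+2s)+g(z+2s)\ge g(z+3s+t)+g(z+s-t).$$
All terms are finite, the last one by (4.3). Combining this with (4.3) yields
$$\hat g(z)+g(z+3s+t)\le\hat g(z+2s)+g(z+s+t),$$
which is the required inequality.

Put $\alpha=\nu^{\rm odd}$ and $\beta=\nu^{\rm even}$. On the line $a+b=2n$, only the term $\varepsilon=-1$ in (4.2) is finite. Replacing $g$ by $\hat g$ at a point of this line therefore interchanges the two adjacent differences. Hence the third boundary sequence of $g'$ is
$$(\nu_3,\nu_2,\nu_5,\nu_4,\dots,\nu_{2n-1},\nu_{2n-2})=(\alpha_2,\beta_1,\dots,\alpha_n,\beta_{n-1}).$$
Set $g_0=g$ and $g_{j+1}=g_j'$. Each $g_j:T_{n-j}\to\mathbf R$ satisfies (4.1) and (4.3), and for $j<n$ its third boundary sequence is
$$(\alpha_{j+1},\beta_1,\alpha_{j+2},\beta_2,\dots,\alpha_n,\beta_{n-j}).\tag{4.4}$$

For $0\le j\le r\le n$ define
$$h(r,j)=g_j(2(r-j),0),\qquad \tilde h(r,j)=g_j(0,2(r-j)).$$
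Put $a=2(r-j)$. Whenever the left-hand sides are defined,
$$h(r,j+1)=g_j(a-1,1),\qquad h(r+1,j+2)=\hat g_j(a,2).$$
Thus (H1), (H2), and (H3) for $h$ read
$$\begin{aligned}
g_j(a,0)+g_j(a+3,1)&\le g_j(a+2,0)+g_j(a+1,1),\\
g_j(a,0)+\hat g_j(a,2)&\le g_j(a-1,1)+g_j(a+1,1),\\
g_j(a+2,0)+g_j(a-1,1)&\le g_j(a,0)+g_j(a+1,1).
\end{aligned}$$
The first and third are instances of (4.1). The second is (4.3) with $z=(a,2)$ and $s=-e_2$. So $h$ is a hive. The construction is symmetric in the two coordinates, so $\tilde h$ is a hive too.

Let $\kappa_r=g_r(0,0)-g_{r-1}(0,0)$. By (4.4), the boundaries of $h$ and $\tilde h$ are $(\lambda,\alpha;\kappa)$ and $(\mu,\beta^*;\kappa)$. Theorem 2.5 and (2.2) complete the proof. ■

The following lemma places a function and its perturbation on two sides of one triangle.

**Lemma 4.2.** *Let $|U|=2n$, and let $F$ be M-convex with a domain in $\{0,1\}^U$ that contains $\emptyset$ and $U$. For $\nu\in\mathbf R^U$ define*
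$$g(a,b)=\max\{\nu(Y)-F(X)\mid Y\subseteq X\subseteq U,\ |X|=a+b,\ |Y|=b\}.\tag{4.5}$$
*Then $g$ is M-concave with domain $T_n$. Its third boundary sequence lists the components of $\nu$ in nonincreasing order, and its other two boundary sequences satisfy*
$$\lambda[k]=F(\emptyset)-\min_{|X|=2k}F(X),\qquad \mu[k]=F(\emptyset)-\min_{|X|=2k}\{F(X)-\nu(X)\}.\tag{4.6}$$

*Proof.* The function $F(y+z)-\langle\nu,y\rangle$ of $y,z\in\{0,1\}^U$ is M-convex by Theorem 2.2. Its aggregation to $(z(U),y(U))$ is $-g$. Repeated exchanges from $\emptyset$ toward $U$ show that every even cardinality occurs in the domain of $F$. Hence the domain of $g$ is $T_n$.

Taking $b=0$ or $a=0$ gives (4.6). If $a+b=2n$, then $X=U$, and an optimal $Y$ consists of $b$ elements with the largest values of $\nu$. ■

We can now state the counterpart of the hive theorem for constant-parity jump systems.

**Theorem 4.3.** *A triple $(\lambda,\mu,\nu)$ is the boundary of an M-concave function $g:T_n\to\mathbf R$ if and only if $\lambda$ and $\nu$ are nonincreasing and*
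$$\mu\in\mathcal H(\lambda,\nu^{\rm odd},\nu^{\rm even}).$$
*If such a triple is integral, $g$ can be chosen integer-valued.*

*Proof.* Let $g$ be M-concave. For $a+b=2n$ with $a,b\ge1$, apply the exchange axiom to $(a+1,b-1)$ and $(a-1,b+1)$ with first increment $e_2$. A second increment $e_2$ would leave $T_n$, so
$$g(a+1,b-1)+g(a-1,b+1)\le2g(a,b).$$
Thus $\nu$ is nonincreasing. The other conditions follow from Lemma 4.1.

For the converse, apply Theorem 3.2 with $\alpha=\nu^{\rm odd}$ and $\beta=\nu^{\rm even}$, and then Lemma 4.2 with $F=f_G$. Both steps preserve integrality. ■

We return to the algorithm. Fix a box $D=[l,u]$ with $l\le u$, a point $x^\circ\in D$, and a separable convex function $\varphi(x)=\sum_v\varphi_v(x(v))$ that is finite on $D$.

A *unit move* is a triple $e=(v,k,\sigma)$ such that either $\sigma=+1$ and $x^\circ(v)\le k<u(v)$, or $\sigma=-1$ and $l(v)<k\le x^\circ(v)$. Its direction and its *reward* are
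$$s_e=\sigma\chi_v,\qquad \nu(e)=\varphi_v(k)-\varphi_v(k+\sigma).$$
The set $U$ of unit moves has $\|u-l\|_1$ elements. The *reward sequence* $\nu_1\ge\nu_2\ge\cdots$ lists their rewards. For example, if $\varphi(x)=\langle p,x\rangle$ and $x^\circ=l$, it contains $-p(v)$ with multiplicity $u(v)-l(v)$ for each $v$.

**Theorem 4.4.** *Assume that $\|u-l\|_1=2n$ with $n\ge1$, and let $\nu$ be the reward sequence of $\varphi$.*

(1) *Let $f:J\to\mathbf R$ be M-convex with $x^\circ\in J\subseteq D$. The gain sequences $\gamma$ of $f$ and $\delta$ of $f+\varphi$, both from $x^\circ$, satisfy*
$$\gamma=\lambda^+,\quad\delta=\mu^+\quad\text{for some }\lambda\in\mathbf R^n_\downarrow\text{ and }\mu\in\mathcal H(\lambda,\nu^{\rm odd},\nu^{\rm even}).\tag{4.7}$$

(2) *Suppose that $x^\circ=l=0$ and $\varphi$ is linear. Every pair $(\gamma,\delta)$ satisfying (4.7) arises in this way from a function $f=f_G$ of the form (3.1) with $2n(n+1)$ auxiliary vertices. If $D=\{0,1\}^V$, then $G$ can be chosen bipartite.*

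By translation and sign changes, the existence of an M-convex $f$ in (2) extends to a start at any corner of any such box.

*Proof.* (1) For $X\subseteq U$ put $x_X=x^\circ+\sum_{e\in X}s_e$, which belongs to $D$. We have
$$\|x_X-x^\circ\|_1\le|X|,\qquad \nu(X)\le\varphi(x^\circ)-\varphi(x_X).\tag{4.8}$$
For the second inequality, note that two opposite moves in one coordinate have total reward at most zero, and that rewards in a fixed direction do not increase with the distance from $x^\circ$. Both facts follow from convexity. Moreover, every $x\in D$ equals $x_X$ for a set $X$ that gives equality in both parts of (4.8): take the moves lying between $x^\circ$ and $x$.

The function $F_0(X)=f(x_X)$ is M-convex, because it is obtained from $f$ by translation, splitting, sign changes, and restriction to the unit cube. Its domain contains $\emptyset$ but need not contain $U$. Choose
$$L>\max_Jf-\min_Jf+\sum_{e\in U}|\nu(e)|,$$
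and, for sets $X$ of even cardinality, define
$$F(X)=\min_{Z\subseteq U}\{F_0(Z)+L\,|X\triangle Z|\}.$$
This is the restriction to the unit cube of the convolution of $F_0$ with $L\|\cdot\|_1$, the latter being taken on vectors of even sum. Hence $F$ is M-convex and finite on all even sets.

We claim that, for $0\le k\le n$,
$$\min_{|X|\le2k}\{F(X)-\nu(X)\}=\min_{x\in B_k}\{f(x)+\varphi(x)-\varphi(x^\circ)\}.\tag{4.9}$$
The inequality $\le$ follows from $F\le F_0$ and the equality case of (4.8). For the reverse inequality, let $|X|\le 2k$ be even and let $Z$ attain the minimum defining $F(X)$. If $Z\ne X$, then $F(X)-\nu(X)>f(x^\circ)$, and $f(x^\circ)$ is at least the right-hand side of (4.9). If $Z=X$, then $x_X\in B_k$ and (4.8) applies. This proves (4.9). The same argument proves it with $\nu$ and $\varphi$ replaced by zero. In particular, $F(\emptyset)=f(x^\circ)$.

Define $\lambda$ and $\mu$ by (4.6). Lemma 4.2 and Theorem 4.3 show that $\lambda\in\mathbf R^n_\downarrow$ and $\mu\in\mathcal H(\lambda,\nu^{\rm odd},\nu^{\rm even})$. Applying Lemma 2.3 to $f$ and to $f+\varphi$, and using (4.9), we obtain
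$$\gamma[k]=\max_{0\le j\le k}\lambda[j]=\lambda^+[k],\qquad \delta[k]=\max_{0\le j\le k}\mu[j]=\mu^+[k].\tag{4.10}$$

(2) Take $\lambda,\mu$ as in (4.7), and let $G$ be given by Theorem 3.2 for $\alpha=\nu^{\rm odd}$ and $\beta=\nu^{\rm even}$. Match $v_1,\dots,v_{2n}$ with the unit moves so that $v_i$ corresponds to a move of reward $\nu_i$. For each $v\in V$, merge the vertices corresponding to moves in coordinate $v$ into one vertex $v$. This vertex has degree $u(v)$, and the graph remains simple. No merging occurs if $D=\{0,1\}^V$.

The admissible edge sets and their weights are unchanged. Since $\varphi$ is linear, their rewards are unchanged too. Thus the domain of the new $f_G$ lies in $D$, and (3.2) holds with $\varphi(x)$ in place of $-\langle\nu,x\rangle$. Lemma 2.3 gives (4.10). ■

**Corollary 4.5.** *Under the assumptions of Theorem 4.4(1), the following hold.*

(1) *The same pair $(\gamma,\delta)$ arises from a bipartite matching function (3.1) and a linear perturbation with the same reward sequence.*

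(2) *For positive integers $i,j,k$ with $i+j+k-2\le n$,*
$$\delta_{i+j+k-2}\le\max\{0,\ \gamma_i+\nu_{2j-1}+\nu_{2k}\}.$$

(3) *For $1\le q\le\infty$,*
$$\|\delta-\gamma\|_q\le\|(\nu_1+\nu_2,\ \nu_3+\nu_4,\ \dots,\ \nu_{2n-1}+\nu_{2n})\|_q .$$

*Proof.* Every nonincreasing $\nu$ is the reward sequence of a linear function on the unit cube, so (1) follows from Theorem 4.4(2). Weyl's inequality, applied twice, gives (2). By the theorems of Lidskii and Ky Fan [2, Chapter III], $\mu-\lambda$ is majorized by $\nu^{\rm odd}+\nu^{\rm even}$. Since $|\delta_i-\gamma_i|\le|\mu_i-\lambda_i|$, this gives (3). ■

**Remark 4.6.** Suppose that $\|u-l\|_1=2n+1$. The exact condition is then that (4.7) hold for some $\nu'\in\mathbf R^{2n}$ in place of $\nu$, where
$$\nu_i\ge\nu'_i\ge\nu_{i+1}\qquad(1\le i\le2n).$$

For necessity, define $F$ as in the proof above and $g$ by (4.5). Again $g$ is M-concave with domain $T_n$, and (4.6) holds. The value $g(2n-b,b)$ is the maximum over $e\in U$ of $-F(U\setminus\{e\})$ plus the sum of the $b$ largest rewards in $U\setminus\{e\}$. Each of these functions of $b$ has its $b$th difference in $[\nu_{b+1},\nu_b]$, and so does their maximum. Theorem 4.3 now applies.

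For sufficiency, let $x^\circ=l=0$ and let $\varphi$ be linear. Take $F'$ on $\{0,1\}^{2n}$ from Theorem 3.2 for $\lambda,\mu,\nu'$. Route each chosen element $i$ either to the move with reward $\nu_i$, at cost $\nu_i-\nu_i'\ge0$, or to the move with reward $\nu_{i+1}$, at cost zero. Allow each move to be used at most once, and aggregate the moves to $V$. The minimum total cost is M-convex by Theorem 2.2. Without rewards, it is optimal to use the second route throughout. With rewards, the first route is optimal and earns the net reward $\nu_i'$. Thus the minima in (3.2) are preserved.

**Remark 4.7.** The function (4.5) need not have a concave extension. Take two disjoint edges, one with profit $2$ and rewards $0,0$ at its ends, and the other with profit $0$ and rewards $2,2$. Then $g(2,0)=2$, $g(1,1)=2$, and $g(0,2)=4$. This is why Lemma 4.1 builds two hives by a recurrence instead of reading one directly from $g$.

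**Remark 4.8.** Theorem 3.2 allows arbitrary $\alpha$ and $\beta$. Together with Lemma 4.2 and Theorem 4.3, it gives $\mathcal H(\lambda,\alpha,\beta)\subseteq\mathcal H(\lambda,\nu^{\rm odd},\nu^{\rm even})$, where $\nu$ is the sorted union of $\alpha$ and $\beta$. This recovers Proposition 2.2 of [6].

**Remark 4.9.** By Theorem 2.5, condition (4.7) is the feasibility of a linear system in the entries of two hives. For rational data it can therefore be decided in polynomial time. Appendix A then produces a realizing graph.

## 5 Concluding Remarks

Theorem 4.4 shows that, for a given reward sequence of even length, general M-convex functions on jump systems allow exactly the same pairs of gain sequences as bipartite matching functions.

The assumptions in part (2) cannot simply be dropped. On the one-dimensional box $[-2,2]$, a run from $0$ makes at most one move, whereas (4.7) permits two. On $[0,4]$ with $x^\circ=0$, rewards $(4,3,2,1)$ and $\gamma=(1,1)$ force $\delta=(8,4)$, whereas (4.7) also permits $(6,6)$. We have not determined the exact answer for a fixed interior start or a fixed nonlinear perturbation. We also do not know whether auxiliary vertices are needed to attain every admissible pair.

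## A Proof of Theorem 3.2

Let $\Gamma$ be the acyclic digraph with vertices $(r,j)$, $1\le j\le r\le n$. It has *straight* arcs $(r,j)\to(r-1,j)$ for $j<r$ and *diagonal* arcs $(r,j)\to(r-1,j-1)$ for $j\ge2$. The *$j$th source* is $(n,j)$ and the *$r$th sink* is $(r,1)$. A *$k$-linking* is a family of $k$ vertex-disjoint paths, each from a source to a sink. Paths with a single vertex are allowed.

The following lemma is a variant of [1, Theorem 5], with prescribed values at both ends of the network.

**Lemma A.1.** *Let $\zeta\in\mathcal H(\xi,\eta)$. There are nonnegative arc costs on $\Gamma$, zero on the diagonal arcs, with the following property. Give a path from the $j$th source to the $r$th sink the profit $\xi_j+\eta_r$ minus its cost. Then the largest total profit of a $k$-linking is $\zeta[k]$. For integral $\xi,\eta,\zeta$, the costs can be chosen integral.*

*Proof.* Take a hive $h$ with boundary $(\eta,\xi;\zeta)$, integral if the data are. Define
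$$P(r,j)=h(r,j)-h(r-1,j),\qquad Q(r,j)=h(r,j)-h(r,j-1),$$
$$R(r,j)=h(r,j)-h(r-1,j-1).$$
Then $P(r,0)=\eta_r$, $Q(n,j)=\xi_j$, and $R(j,j)=\zeta_j$. Give the straight arc leaving $(r,j)$ the cost $Q(r,j)-Q(r-1,j)$, which is nonnegative by (H3). From (H1) and (H2),
$$R(r+1,j+1)\le R(r+1,j)\le R(r,j)\qquad(1\le j\le r<n).\tag{A.1}$$

We first attain $\zeta[k]$. For $1\le j\le k$, go straight from $(n,j)$ to $(k,j)$ and then diagonally to $(k-j+1,1)$. These paths are disjoint, and their total profit is
$$\sum_{j=1}^k\{Q(k,j)+\eta_{k-j+1}\}=h(k,k)-h(k,0)+\eta[k]=\zeta[k].$$

For the upper bound, consider a path through the vertices $(r,j_r)$, $r=n,n-1,\dots,m$, where $j_m=1$. Its profit equals
$$R(n,j_n)+\sum_{r=m}^{n-1}\{R(r,j_r)-R(r+1,j_r)\}.\tag{A.2}$$
To verify this, follow the quantity $\xi_{j_n}-(\text{cost so far})+P(r,j_r-1)$ along the path. It starts at $R(n,j_n)$ and ends at the profit. On either kind of arc entering $(r,j)$, it changes by $P(r,j-1)-P(r+1,j)=R(r,j)-R(r+1,j)$.

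For $k\ge1$ put $\theta=\zeta_k$ and $\psi(t)=\min\{t,\theta\}$, so that $t=\psi(t)+(t-\theta)^+$. Define
$$c(r,j)=(R(r,j)-\theta)^+-(R(r+1,j)-\theta)^+,$$
where the second term is omitted for $r=n$. By (A.1), $c\ge0$. Subtracting the sum of $c$ over the path from (A.2) leaves
$$\psi(R(n,j_n))+\sum_{r=m}^{n-1}\{\psi(R(r,j_r))-\psi(R(r+1,j_r))\}.$$
Since $j_{r+1}\in\{j_r,j_r+1\}$, (A.1) gives $R(r+1,j_r)\ge R(r+1,j_{r+1})$. The last expression is therefore at most the telescoping sum $\psi(R(m,1))\le\theta$. Summing over $k$ disjoint paths, the total profit is at most
$$k\theta+\sum_{r,j}c(r,j)=k\theta+\sum_{j=1}^n(\zeta_j-\theta)^+=\zeta[k].\qquad■$$

We now prove Theorem 3.2. By (2.2), there is $\kappa$ with $\lambda\in\mathcal H(\alpha^*,\kappa)$ and $\mu\in\mathcal H(\kappa,\beta)$. For integral data, choose $\kappa$ integral by Theorem 2.5. Let $\Gamma_1$ and $\Gamma_2$ be copies of $\Gamma$ with the costs given by Lemma A.1 for
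$$(\xi,\eta,\zeta)=(\alpha^*,\kappa,\lambda)\quad\text{and}\quad(\xi,\eta,\zeta)=(\kappa,\beta,\mu),$$
respectively. Add an arc of cost $-\kappa_r$ from the $r$th sink of $\Gamma_1$ to the $r$th source of $\Gamma_2$, for each $r$. The resulting digraph is acyclic and has $n(n+1)$ vertices.

Construct $G$ from this digraph as follows.

- Replace each vertex $z$ by auxiliary vertices $z',z''$, joined by an edge of weight zero.
- Replace each arc $y\to z$ by an edge $y''z'$ whose weight is the cost of the arc.
- Join $v_{2i-1}$ to $z'$ with weight $\alpha_i$, where $z$ is the $(n+1-i)$th source of $\Gamma_1$.
- Join $v_{2i}$ to $z''$ with weight zero, where $z$ is the $i$th sink of $\Gamma_2$.

The graph is bipartite: one class consists of all $z'$ and all $v_{2i}$.

Consider an edge set that covers each auxiliary vertex once and covers $2k$ vertices of $V$. By acyclicity, it corresponds to $k$ disjoint paths from sources of $\Gamma_1$ to sinks of $\Gamma_2$. Equivalently, it corresponds to $k$-linkings $\mathcal L_1$ in $\Gamma_1$ and $\mathcal L_2$ in $\Gamma_2$ such that the sink indices of $\mathcal L_1$ are the source indices of $\mathcal L_2$. Its weight is
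$$-\operatorname{profit}(\mathcal L_1)+\operatorname{cost}(\mathcal L_2)\ \ge\ -\lambda[k].$$
After the rewards of the covered vertices of $V$ are subtracted, its weight is
$$\operatorname{cost}(\mathcal L_1)-\operatorname{profit}(\mathcal L_2)\ \ge\ -\mu[k].$$

In each copy of $\Gamma$, the diagonal arcs form an $n$-linking of cost zero that uses every source and every sink. Hence any $\mathcal L_1$ can be continued through $\Gamma_2$ at no cost, and any $\mathcal L_2$ can be extended backward through $\Gamma_1$ at no cost. Applying this to linkings of largest profit attains both bounds, which proves (3.2). ■

## References

[1] A. Alekseev, M. Podkopaeva, and A. Szenes: The Horn problem and planar networks, *Advances in Mathematics*, **318** (2017), 618–636.

[2] R. Bhatia: *Matrix Analysis*, Springer, New York, 1997.

[3] P. Brändén: Discrete concavity and the half-plane property, *SIAM Journal on Discrete Mathematics*, **24** (2010), 921–933.

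[4] V. I. Danilov and G. A. Koshevoy: Discrete convexity and Hermitian matrices, *Proceedings of the Steklov Institute of Mathematics*, **241** (2003), 58–78.

[5] A. W. M. Dress and W. Wenzel: A greedy-algorithm characterization of valuated Δ-matroids, *Applied Mathematics Letters*, **4** (1991), 55–58.

[6] S. Fomin, W. Fulton, C.-K. Li, and Y.-T. Poon: Eigenvalues, singular values, and Littlewood–Richardson coefficients, *American Journal of Mathematics*, **127** (2005), 101–127.

[7] W. Fulton: Eigenvalues, invariant factors, highest weights, and Schubert calculus, *Bulletin of the American Mathematical Society*, **37** (2000), 209–249.

[8] A. Henriques and J. Kamnitzer: The octahedron recurrence and $\mathfrak{gl}_n$ crystals, *Advances in Mathematics*, **206** (2006), 211–249.

[9] A. A. Klyachko: Stable bundles, representation theory and Hermitian operators, *Selecta Mathematica*, **4** (1998), 419–445.

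[10] Y. Kobayashi, K. Murota, and K. Tanaka: Operations on M-convex functions on jump systems, *SIAM Journal on Discrete Mathematics*, **21** (2007), 107–129.

[11] A. Knutson and T. Tao: The honeycomb model of $GL_n(\mathbf C)$ tensor products I: Proof of the saturation conjecture, *Journal of the American Mathematical Society*, **12** (1999), 1055–1090.

[12] A. Knutson, T. Tao, and C. Woodward: A positive proof of the Littlewood–Richardson rule using the octahedron recurrence, *Electronic Journal of Combinatorics*, **11** (2004), R61.

[13] N. Minamikawa and A. Shioura: Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems, *Journal of the Operations Research Society of Japan*, **64** (2021), 45–60.

[14] K. Murota: M-convex functions on jump systems: A general framework for minsquare graph factor problem, *SIAM Journal on Discrete Mathematics*, **20** (2006), 213–226.

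[15] K. Murota and K. Tanaka: A steepest descent algorithm for M-convex functions on jump systems, *Mathematical Engineering Technical Reports*, METR 2005-15, University of Tokyo, 2005.

[16] A. Shioura: M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system, *Mathematics of Operations Research*, **47** (2022), 1566–1611.

[17] A. Shioura and K. Tanaka: Polynomial-time algorithms for linear and convex optimization on jump systems, *SIAM Journal on Discrete Mathematics*, **21** (2007), 504–522.

[18] D. E. Speyer: L-log-concavity and a proof of the conjecture of Lam, Postnikov and Pylyavskyy, preprint, 2026.
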